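# The value of an approximate compression when the covariance matrix is simulated: a matching prior and an asymptotically sharp lower bound for linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cosmological analyses often fit $n_\theta$ parameters to $n_d$ data points with a covariance matrix estimated from $n_s$ simulations. The frequentist matching prior of Percival et al. (2022) allows for the noise in this estimate, and inflates parameter variances by about $n_s/(n_s-n_d+n_\theta)$. For Gaussian data and a linear model, we determine how far this can be improved when we also have a fixed unbiased linear compression of unknown quality, such as one built from an analytic covariance. We construct a prior, a product of three determinants, that uses the compression. With $n_\theta$ fixed and both $n_d$ and $n_s-n_d$ tending to infinity, its highest posterior density regions have the correct coverage, uniformly over all true covariance matrices. If the compression alone inflates variances by $1+\rho$, these regions are as small as if $(n_d-n_\theta)/\rho$ further simulations had been run, and $\rho$ need not be known. In the same limit, we prove that no method does better in the worst case over covariance matrices for which the loss is at most $\rho$. To our knowledge, such a bound was previously available only for equivariant point estimates of one parameter.

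**Key words:** methods: statistical – methods: data analysis – cosmology: observations

## 1 Introduction

For many of the summary statistics used in astrophysics, the only trusted covariance matrix is the sample covariance of a limited set of mock observations. Its noise changes the weights given to the data, and so adds scatter to the best-fit parameters (Dodelson & Schneider 2013; Taylor & Joachimi 2014). Marginalising over the true covariance with the independence Jeffreys prior (Sellentin & Heavens 2016) does not account for all of this scatter. Percival et al. (2022, hereafter P22) tuned a prior, a power of the determinant of the covariance, so that the average posterior covariance approximately matches it. They suggested going beyond power laws as an extension.

For a linear model, every power law gives the same best fit, so matching can only adjust the error bars to a fixed scatter. A more general prior can also reduce the scatter. A rough analytic covariance is usually available, and supplies weights that are free of noise but wrong by an unknown amount. We ask how much can be gained from these weights if the coverage must remain correct however wrong they are.

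We follow the notation of P22. The data are $x_0\sim\mathcal N(E\theta,\Sigma)$, where $E$ is a known $n_d\times n_\theta$ matrix of full column rank. Independently, $(n_s-1)S$ is Wishart distributed with $n_s-1$ degrees of freedom and scale matrix $\Sigma$. The Fisher matrix for known covariance is $F_\Sigma=E^T\Sigma^{-1}E$. Coverage probabilities and expectations $\mathbb E$ refer to repeated draws of both $x_0$ and $S$. We abbreviate

$$
n=n_s,\quad p=n_\theta,\quad n_1=n_s-n_d+n_\theta,\quad n_2=n_d-n_\theta,\quad c_i=\frac{n_i}{n},\quad N=\min(n_1,n_2),
$$

so that $c_1+c_2=1$. We assume $N>2p$ unless stated otherwise. For symmetric matrices, $\succeq$ and $\succ$ mean that the difference is positive semi-definite and positive definite, respectively.

By an *approximate compression* we mean any $p\times n_d$ matrix $A$ with $AE=I$, chosen independently of $x_0$ and $S$. An analytic covariance $\Sigma_a$ gives $A=(E^T\Sigma_a^{-1}E)^{-1}E^T\Sigma_a^{-1}$, which is equivalent to MOPED compression (Heavens, Jimenez & Lahav 2000). We write

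$$
C=F_\Sigma^{-1},\qquad \Delta=A\Sigma A^T-C\succeq0 \tag{1}
$$

for the ideal parameter covariance and the loss caused by the compression. Both are unknown.

To leading order at large $N$, the P22 posterior has precision $c_1C^{-1}$, while the compressed data alone give $(C+\Delta)^{-1}$. We show that, at fixed $p$, the attainable precision is

$$
F_*=c_1C^{-1}+c_2\,(C+\Delta/c_2)^{-1}. \tag{2}
$$

A single prior attains $F_*$ for every $\Sigma$, with asymptotically correct coverage. No method improves on it in the worst case over matrices $\Sigma$ with a given $C$ and a given bound on $\Delta$. The matrix $F_*$ exceeds $c_1C^{-1}$, and it is at least $(C+\Delta)^{-1}$ by convexity of the matrix inverse. When $\Delta=\rho C$,

$$
F_*^{-1}=\left[1+\frac{n_2}{n_1+n_2/\rho}\right]C. \tag{3}
$$

This is the leading-order Dodelson–Schneider factor $1+n_2/n_1$ with $n_2/\rho$ extra simulations.

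Several ways of reducing covariance noise appear in the astronomical literature. They include shrinkage (Pope & Szapudi 2008; Mattera 2026), expansion around a model precision matrix (Friedrich & Eifler 2018), and inverse Wishart priors centred on a model (Hall & Taylor 2019). Others compress the data using an approximate or regularised covariance (Heavens et al. 2017; Homer, Friedrich & Gruen 2024; Sugiyama & Park 2025). We know of no proof that any of these combines correct coverage for all $\Sigma$ with optimal widths.

In statistics, the problem is equivalent to prediction in a regression with random Gaussian predictors. Shrinkage has long been known to help there (Stein 1960; Baranchik 1973; Brown 1990), and frequentist intervals around shrinkage predictors can be obtained by cross-validation (Steinberger & Leeb 2023). The closest work to ours is Dicker (2013). For a single response, he obtained the regression form of Eq. 3 as the asymptotic risk of a James–Stein estimator. He also proved it optimal among estimators that are equivariant under all linear transformations of the predictors.

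That restriction excludes any method that uses the ordering of the bins, the diagonal of $S$, or a shrinkage target. It cannot be removed by the usual invariance argument, because the general linear group is not amenable. Indeed, the best equivariant estimator of $\Sigma$ itself is not minimax (James & Stein 1961). Our lower bound has no equivariance assumption and covers confidence regions for any fixed number of parameters. We also show that an ordinary Bayesian posterior attains it.

Section 2 introduces the prior and derives its posterior. Section 3 gives an exact matching property at finite $n_s$ and the uniform coverage result. Section 4 proves the lower bound, and Section 5 evaluates it for a survey-sized example. We summarise the method in Section 6 and conclude in Section 7. The standard results that we use are stated in Appendix A.

## 2 A prior built on an approximate compression

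### 2.1 Separating the covariance matrix

Choose an $n_2\times n_d$ matrix $A_\perp$ of full rank with $A_\perp E=0$, and change coordinates to $y=Ax$ and $z=A_\perp x$. For the observed data, $y_0$ has mean $\theta$ and $z_0$ has mean zero. Every $\Sigma$ corresponds to exactly one triple $(C,B,\Omega)$ through

$$
z_0\sim\mathcal N(0,\Omega),\qquad y_0\,|\,z_0\sim\mathcal N(\theta+B^Tz_0,\;C).
$$

Block inversion shows that this $C$ is the one in Eq. 1, and that

$$
\Delta=B^T\Omega B,\qquad |\Sigma|\propto|C||\Omega|,\qquad d\Sigma\propto|\Omega|^{p}\,dC\,dB\,d\Omega .
$$

We can write $(n_s-1)S$ as the sum of outer products of $n-1$ independent $\mathcal N(0,\Sigma)$ vectors. Place $x_0-E\theta$ in front of these. Collect the $y$ and $z$ parts of all $n$ vectors as the rows of matrices $Y$ ($n\times p$) and $Z$ ($n\times n_2$). Only the first row of $Y$ depends on $\theta$, and at the true value $\theta_0$ the rows of $(Y,Z)$ are independent and identically distributed. With $R=Y-ZB$, the likelihood is proportional to

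$$
|\Omega|^{-\frac n2}e^{-\frac12{\rm Tr}(\Omega^{-1}Z^TZ)}\;|C|^{-\frac n2}e^{-\frac12{\rm Tr}(C^{-1}R^TR)}. \tag{4}
$$

Let $\Pi_2$ be the orthogonal projector onto the columns of $Z$, let $\Pi_1=I-\Pi_2$, and put $V_i=Y^T\Pi_iY$. The rank of $\Pi_i$ is $n_i$. In the original variables,

$$
\begin{gathered}
V_1=(E^TQ^{-1}E)^{-1},\qquad V_2=AQA^T-V_1,\\
Q=(n_s-1)S+(x_0-E\theta)(x_0-E\theta)^T.
\end{gathered}\tag{5}
$$

Since $|Q|\propto|Z^TZ||V_1|$, the power-law posteriors $|Q|^{-m/2}$ of P22 are proportional to $|V_1|^{-m/2}$. They make no use of $V_2$.

### 2.2 Posterior with a three-determinant prior

We take a prior that is uniform in $\theta$, with

$$
f(\theta,\Sigma)\propto|\Sigma|^{-\frac{n_d+1}{2}}\;|F_\Sigma|^{-\frac{n_d+1}{2}}\;\left|A\Sigma A^T-F_\Sigma^{-1}\right|^{-\frac{n_d-2n_\theta-1}{2}}. \tag{6}
$$

The first factor is the independence Jeffreys prior. The last favours covariances for which the compression works well, without setting a scale for the loss. It is the singular value shrinkage prior of Matsuda & Komaki (2015), a Bayesian counterpart of the estimator of Efron & Morris (1972), applied to $\Omega^{1/2}B$.

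Put $k_i=n_i-p-1$. In the variables of Section 2.1, the prior is

$$
|\Omega|^{\frac{p-n_2-1}{2}}\,|B^T\Omega B|^{-\frac{k_2}{2}}\,dC\,dB\,d\Omega ,
$$

which is flat in $C$. We multiply by Eq. 4 and integrate first over $\Omega$. Write $\Omega=(Z^TZ)^{1/2}\,\Omega'\,(Z^TZ)^{1/2}$ and $b=(Z^TZ)^{1/2}B$. Then

$$
|B^T\Omega B|=|b^Tb|\,|O^T\Omega'O|,
$$

where $O=b(b^Tb)^{-1/2}$ has orthonormal columns. The other factors give $\Omega'^{-1}$ a Wishart distribution with $n-p$ degrees of freedom and identity scale. This is rotationally invariant and has all positive moments, so the average of $|O^T\Omega'O|^{-k_2/2}$ is a finite constant. What remains of the prior is, by Eq. A2,

$$
|b^Tb|^{-\frac{k_2}{2}}\propto\int_{D\succ0}dD\;|D|^{-\frac{n_2}{2}}e^{-\frac12{\rm Tr}(D^{-1}b^Tb)} .
$$

Given $D$, the rows of $b$ are thus independent $\mathcal N(0,D)$, as in the $g$-prior of Zellner (1986). Integrating over $b$ leaves the $n_1$ components of $Y$ in the range of $\Pi_1$ with covariance $C$. The other $n_2$ components have covariance $C+D$. Changing variables to $P_1=C^{-1}$ and $P_2=(C+D)^{-1}$, we find

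$$
f(\theta|x_0,S)\propto\mathcal L\equiv\int_{P_1\succ P_2\succ0}\;\prod_{i=1}^2|P_i|^{\frac{k_i-p-1}{2}}e^{-\frac12{\rm Tr}(P_iV_i)}\,dP_i . \tag{7}
$$

Equivalently,

$$
f(\theta|x_0,S)\propto|V_1|^{-\frac{k_1}{2}}\,|V_2|^{-\frac{k_2}{2}}\,\varphi(V_1,V_2), \tag{8}
$$

where $\varphi$ is the probability that $P_1\succ P_2$ for independent Wishart matrices $P_i\sim W_p(k_i,V_i^{-1})$.

Almost surely, each $|V_i|$ is a positive quadratic function of $\theta$ that grows as $|\theta|^2$ (Eq. B1). Since $\varphi\le1$ and $k_1+k_2>p$, the posterior is proper.

## 3 Widths and coverage probabilities from the posterior

### 3.1 Exact matching of the Fisher matrix

Let $s=\nabla_\theta\log\mathcal L$ and $H=-\nabla_\theta^2\log\mathcal L$, both evaluated at $\theta_0$. For a Gaussian posterior of fixed curvature, the scatter of the peak equals the posterior covariance exactly when $\mathbb E[ss^T]=\mathbb E[H]$. This identity is therefore a Fisher matrix analogue of the P22 matching criterion. We now show that it holds exactly.

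In this subsection, $\langle\cdot\rangle$ is the posterior average over $(B,C)$ at $\theta=\theta_0$. Write $P=C^{-1}$, and let $r^T$ be the first row of $R$. Differentiating Eq. 4 under the integral gives

$$
s=\langle Pr\rangle,\qquad H-ss^T=\langle P\rangle-\langle Prr^TP\rangle .
$$

Because the prior is flat in $C$, the posterior of $P$ given $B$ is $W_p(n-p-1,(R^TR)^{-1})$. Eq. A1 then gives

$$
\langle PR^TRP\rangle=n\langle P\rangle .
$$

All of these terms have finite expectation, because $R^TR\succeq V_1$ and $V_1\sim W_p(n_1,C)$.

The rows of $(Y,Z)$ are exchangeable, and the posterior weights do not depend on their order. Hence

$$
\mathbb E\langle Prr^TP\rangle=\frac1n\,\mathbb E\langle PR^TRP\rangle=\mathbb E\langle P\rangle .
$$

This proves that $\mathbb E[H]=\mathbb E[ss^T]$, and we call the common value $\mathcal F$. Reversing the sign of the first row of $(Y,Z)$ shows that $\mathbb E[s]=0$.

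To bound $\mathcal F$, let $G=-\nabla_Y\log\mathcal L$, an $n\times p$ matrix whose first row is $s^T$. Exchangeability gives $\mathcal F=\mathbb E[G^TG]/n$. From Eq. 7,

$$
G=\sum_i\Pi_iY\bar P_i,\qquad G^TG=\sum_i\bar P_iV_i\bar P_i,\qquad \bar P_i=-2\,\frac{\partial\log\mathcal L}{\partial V_i}\succ0 .
$$

The probability $\varphi$ cannot increase when $V_1$ increases in the matrix order. To see this, apply a congruence so that $V_2=I$. The law of $P_2$ is then rotationally invariant, so $\Pr(P_2\prec P_1|P_1)$ is a non-decreasing function of the ordered eigenvalues of $P_1$. We can write $P_1=V_1^{-1/2}X^TXV_1^{-1/2}$, with $X$ a $k_1\times p$ standard Gaussian matrix. Its eigenvalues are the $p$ largest eigenvalues of $XV_1^{-1}X^T$, and none of these increases with $V_1$.

It follows from Eq. 8 that $\bar P_1=k_1V_1^{-1}+J$ with $J\succeq0$. Therefore

$$
G^TG\succ\bar P_1V_1\bar P_1=k_1^2V_1^{-1}+2k_1J+JV_1J\succeq k_1^2V_1^{-1}.
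$$

For a second bound, note that $\mathcal L(YM)=|\det M|^{-(k_1+k_2)}\mathcal L(Y)$ for every invertible $p\times p$ matrix $M$. Differentiating at $M=I$ gives $Y^TG=(k_1+k_2)I$. Thus

$$
G^TG\succeq G^TY(Y^TY)^{-1}Y^TG=(n-2p-2)^2\,(Y^TY)^{-1},
$$

where $Y^TY\sim W_p(n,A\Sigma A^T)$. Taking expectations of both bounds with Eq. A1 proves the following.

**Result 1.** *For the Gaussian linear model with $N>2p$ and the prior of Eq. 6, we have $\mathbb E[s]=0$ and $\mathbb E[ss^T]=\mathbb E[H]=\mathcal F$ for every $\Sigma$. Moreover,*

$$
\mathcal F\succ\frac{n_s-n_d-1}{n_s}\,F_\Sigma,\qquad
\mathcal F\succeq\frac{(n_s-2n_\theta-2)^2}{n_s(n_s-n_\theta-1)}\,(A\Sigma A^T)^{-1}. \tag{9}
$$

For a power-law posterior $|V_1|^{-m/2}$, the same Wishart moments give $\mathbb E[H]=mF_\Sigma/n$ and $\mathbb E[ss^T]=m^2F_\Sigma/(nk_1)$. Its effective information $\mathbb E[H]\,\mathbb E[ss^T]^{-1}\,\mathbb E[H]$ is therefore $(n_s-n_d-1)F_\Sigma/n_s$, whatever the value of $m$. By this measure, Eq. 6 strictly improves on every power law, for every true covariance and every compression.

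### 3.2 Coverage of the credible regions

Matching second moments does not by itself control coverage, so we now consider the regions themselves. Let $L$ be a $k\times p$ matrix of rank $k$. The combination $L\theta$ could be one parameter, one panel of a corner plot, or the full parameter vector. A highest posterior density (HPD) region of level $\gamma$ is an upper level set of the marginal posterior density of $L\theta$ that contains probability $\gamma$.

Eq. 7 describes two measurements of $\theta$ with unknown precisions $P_1$ and $P_2$. The data constrain these to be close to $C^{-1}$ and $(C+\Delta/c_2)^{-1}$, with relative errors that stay small however large $\Delta$ is. Appendix B uses this to prove the following.

**Result 2.** *Fix $p$, a level $\gamma\in(0,1)$ and $\alpha\in(0,1/2)$. There is an $N_0$, depending only on these, such that the following holds for the Gaussian linear model with the prior of Eq. 6, for all $N\ge N_0$ and all $E,A,\theta_0,\Sigma$.*

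*There is a random vector $\theta_*\sim\mathcal N(\theta_0,F_*^{-1})$ such that, with probability at least $1-N^{-\alpha}$, the level $\gamma$ HPD region for every $L\theta$ lies between the two ellipsoids*

$$
\left\{v:\ (v-L\theta_*)^T(LF_*^{-1}L^T)^{-1}(v-L\theta_*)\le\chi^2_{k,\gamma}\pm N^{-\alpha}\right\}. \tag{10}
$$

*Here $\chi^2_{k,\gamma}$ is the $\gamma$ quantile of the $\chi^2_k$ distribution. The coverage probability of each region is within $N^{-\alpha}$ of $\gamma$. The same holds for equal-tailed intervals when $k=1$.*

## 4 A lower bound for any method

Fix $C\succ0$ and $\bar\Delta\succ0$, and consider the class

$$
\mathcal S=\{\Sigma:\ F_\Sigma^{-1}=C,\ \ A\Sigma A^T-C\preceq\bar\Delta\}.
$$

Let $\bar F$ be Eq. 2 evaluated at $\bar\Delta$. We construct a proper distribution for $(\theta,\Sigma)$, with $\Sigma\in\mathcal S$, under which the exact posterior of $\theta$ is close to a Gaussian of precision $\bar F$. This limits every method, including methods that are told $C$ and $\bar\Delta$.

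The strategy is to use triangular matrices, and to distribute the remaining parameters so that the order of the coordinates gives no advantage. It goes back to work on minimax tests by Giri, Kiefer & Stein (1963) and Giri & Kiefer (1964). For our problem, a short recursion removes the advantage exactly.

### 4.1 A least favourable distribution of covariance matrices

Let $\mathcal T$ be the group of $n_2\times n_2$ upper triangular matrices with positive diagonal. Parametrise

$$
\Omega=\Lambda^T\Lambda,\qquad B=\Lambda^{-1}\Gamma,\qquad\Lambda\in\mathcal T,
$$

so that $\Delta=\Gamma^T\Gamma$.

The matrix $Z\Lambda^{-1}$ is standard Gaussian. By the Bartlett decomposition (Appendix A) it equals $OT$, where $O$ has orthonormal columns and is independent of $T\in\mathcal T$. We allow the method to see all $n$ rows, which can only help it. It then observes

$$
O,\qquad T\Lambda,\qquad Y_{\rm obs}=e\,\theta^T+O\,T\Gamma+\mathcal E . \tag{11}
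$$

Here $e$ is the first coordinate vector of $\mathbb R^n$, and $\mathcal E$ has independent $\mathcal N(0,C)$ rows.

Given a $p\times p$ matrix $D\succ0$, we choose $\Gamma$, independently of $T$, so that $T\Gamma$ has independent $\mathcal N(0,D)$ rows. Let $u_j$ consist of the first $p$ coordinates of a uniform unit vector in $\mathbb R^{n-j+1}$, drawn independently for $j=1,\dots,n_2$. Start from $D_{n_2}=D$, and define the rows $\gamma_j^T$ of $\Gamma$ in decreasing order of $j$ by

$$
\gamma_j=D_j^{1/2}u_j,\qquad D_{j-1}=D_j-\gamma_j\gamma_j^T . \tag{12}
$$

Since $|u_j|<1$ almost surely, we have $0\prec D_j\preceq D$ throughout.

Row $j$ of $T\Gamma$ is the transpose of

$$
T_{jj}\gamma_j+\sum_{i>j}T_{ji}\gamma_i .
$$

Condition on $u_i$ and on row $i$ of $T$ for every $i>j$. This fixes $D_j$ and all later rows of $T\Gamma$.

- Since $T_{jj}^2\sim\chi^2_{n-j+1}$, the vector $T_{jj}u_j$ is standard Gaussian. The first term is therefore $\mathcal N(0,D_j)$.
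- The second term is independent of the first. It is centred Gaussian with covariance $\sum_{i>j}\gamma_i\gamma_i^T=D-D_j$.

The sum is $\mathcal N(0,D)$ whatever the conditioned values. Hence the rows of $T\Gamma$ are exactly independent $\mathcal N(0,D)$.

We also need the size of the loss, $\Delta=D-D_0$. From Eq. 12,

$$
(n-j+1)D_{j-1}-(n-j)D_j=D_j^{1/2}\left[I-(n-j+1)u_ju_j^T\right]D_j^{1/2}.
$$

The left-hand sides sum to $nD_0-n_1D=n_2D-n\Delta$. The right-hand sides are martingale differences, because $\mathbb E[u_ju_j^T]=I/(n-j+1)$. The moments of $(n-j+1)|u_j|^2$ are at most those of $\chi^2_p$, and $\|D^{-1/2}D_j^{1/2}\|\le1$ in operator norm. Eq. A3 therefore gives, for every $r\ge2$,

$$
\mathbb E\left\|c_2^{-1}D^{-1/2}\Delta D^{-1/2}-I\right\|^r\le K_{p,r}\,n_2^{-r/2}. \tag{13}
$$

Fix $0<\alpha<\alpha'<1/2$, put $\eta=N^{-\alpha'}$, and take

$$
D=\frac{\bar\Delta}{c_2(1+\eta)} .
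$$

Markov's inequality with large $r$ shows that $\Delta\preceq\bar\Delta$ except with probability $O(1/N)$. Here and in the rest of this section, implied constants depend only on $p$ and $\alpha'$.

### 4.2 The posterior under this distribution

The observed matrix $T\Lambda$ could reveal something about $T$, and hence about $T\Gamma$. We prevent this by spreading out $\Lambda$. The group $\mathcal T$ is solvable, so there are distributions for $\Lambda$ under which, for each fixed $T$, the total variation distance between the laws of $T\Lambda$ and $\Lambda$ tends to zero (Appendix A). By dominated convergence, we can choose one for which this distance, averaged over $T$, is at most $1/N$.

Draw $\Lambda$ from this distribution, $\Gamma$ from Eq. 12, and $\theta$ from $\mathcal N(0,N\bar F^{-1})$, all independently. Let $\mathbb P_0$ be the joint law of $\theta$ and the observations. Let $\mathbb P_1$ be the law obtained when $T\Lambda$ in Eq. 11 is replaced by an independent copy of $\Lambda$. The two laws differ by at most $1/N$ in total variation.

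Under $\mathbb P_1$, and given $O$, the model is exactly Gaussian. The components of $Y_{\rm obs}-e\theta^T$ along the columns of $O$ have covariance $C+D$, and the others have covariance $C$. The posterior of $\theta$ is thus Gaussian, with precision

$$
F_1=\frac{\bar F}{N}+w_1C^{-1}+w_2(C+D)^{-1},\qquad w_i=|\Pi_ie|^2 .
$$

Each $w_i$ has a ${\rm Beta}(n_i/2,(n-n_i)/2)$ distribution, so $\mathbb E|w_i/c_i-1|\le(2/n_i)^{1/2}$. Also, $(C+D)^{-1}$ lies between $1$ and $1+\eta$ times $(C+\bar\Delta/c_2)^{-1}$. Therefore

$$
\mathbb E\left\|\bar F^{-1/2}F_1\bar F^{-1/2}-I\right\|=O(\eta).
$$

Define $\mathbb P_2$ from $\mathbb P_1$ by keeping the law of the observations and the posterior mean, but changing the posterior precision to $\bar F$. The total variation distance between the two Gaussians is at most a constant times the norm above. So $\mathbb P_2$ is within $O(\eta)$ of $\mathbb P_1$.

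Finally, let $\mathbb P$ be the law obtained from $\mathbb P_0$ by conditioning on $\Delta\preceq\bar\Delta$. It is an average of true sampling distributions with $\Sigma\in\mathcal S$. Its total variation distance from $\mathbb P_2$ is some $\epsilon=O(\eta)$.

### 4.3 The smallest possible regions

Let $g(v)$ be the largest probability that $\mathcal N(0,L\bar F^{-1}L^T)$ assigns to a set of volume $v$. The maximum is attained by an ellipsoid. The function $g$ is concave, because $g'$ is the density on the boundary of that ellipsoid.

Let $\mathcal R$ be any region computed from the observations. Under $\mathbb P_2$, its posterior probability is at most $g({\rm vol}\,\mathcal R)$. Passing from $\mathbb P$ to $\mathbb P_2$ and back, and then using Jensen's inequality, gives

$$
\mathbb P(L\theta\in\mathcal R)\le\mathbb E_{\mathbb P}\,g({\rm vol}\,\mathcal R)+2\epsilon\le g(\mathbb E_{\mathbb P}{\rm vol}\,\mathcal R)+2\epsilon . \tag{14}
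$$

For $k=1$, scale $L$ so that $L\bar F^{-1}L^T=1$, and apply Eq. 14 to an interval of half-width $t$ around any estimator. The absolute error exceeds $t$ with probability at least $\Pr(\chi_1^2>t^2)-2\epsilon$. Integrating over $0\le t^2\le2\log N$ shows that the mean squared error under $\mathbb P$ is at least $1-4\epsilon\log N-2/N$.

A worst case is at least as bad as an average, and $\epsilon\log N=o(N^{-\alpha})$. We have therefore proved the following.

**Result 3.** *Fix $p$ and $\alpha\in(0,1/2)$. There is an $N_0$, depending only on these, such that the following holds in the Gaussian linear model for all $N\ge N_0$ and all $E,A,C,\bar\Delta,L$. It applies to every measurable method based on $(x_0,S)$, including randomised methods.*

1. *If a region for $L\theta$ has expected volume at most $v$ for all $\theta$ and all $\Sigma\in\mathcal S$, then its coverage is at most $g(v)+N^{-\alpha}$ for some $\theta$ and some $\Sigma\in\mathcal S$.*
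2. *For $k=1$, every estimator of $L\theta$ has worst-case mean squared error, over $\theta$ and $\Sigma\in\mathcal S$, of at least $(1-N^{-\alpha})L\bar F^{-1}L^T$.*

For an arbitrary region, part 1 also bounds the probability that it both covers the truth and has volume at most $v$. To see this, replace the region by the empty set whenever its volume exceeds $v$.

Results 2 and 3 meet. For $\Sigma\in\mathcal S$ we have $F_*\succeq\bar F$. So, uniformly over $\mathcal S$, the HPD region covers the truth and has volume at most $[1+o(1)]\,g^{-1}(\gamma)$ with probability $\gamma-o(1)$. No method can do this with a volume that is smaller by a fixed factor. The prior involves neither $C$ nor $\bar\Delta$, so it is asymptotically optimal for all of these classes at once.

The construction also covers $n_d\ge n_s$, where $S$ is singular. Apply it to the first $n-\lceil\sqrt n\,\rceil$ components of $z$, and make the other components independent noise. For fixed $p$, $C$ and $\bar\Delta$, the resulting $\bar F$ tends to $(C+\bar\Delta)^{-1}$ as $n\to\infty$. With no more simulations than data points, the compressed data alone are therefore asymptotically optimal in the worst case.

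## 5 A survey-sized example

The cosmic shear example of P22 has $n_s=650$, $n_d=450$ and $n_\theta=4$, so that $n_1=204$ and $n_2=446$. For a linear model of this size with $\Delta=\rho C$, the leading-order factors multiplying the ideal variances are as follows.

| $\rho$ | Power-law matching prior | Compression alone | Prior of Eq. 6, and lower bound |
|---|---|---|---|
| 0.1 | 3.19 | 1.10 | 1.096 |
| 0.3 | 3.19 | 1.30 | 1.26 |
| 1 | 3.19 | 2.00 | 1.69 |
| 3 | 3.19 | 4.00 | 2.26 |
| $\to\infty$ | 3.19 | $\to\infty$ | $\to3.19$ |

These numbers are evaluations of the asymptotic formulae, not Monte Carlo measurements. Result 1 gives an exact statement at this size. Every power law has effective information $0.306\,F_\Sigma$. The new prior always has more, and has at least $0.976\,F_\Sigma/(1+\rho)$.

The class $\mathcal S$ places no restriction on $\Omega$, and Section 4.2 uses this freedom. If $\Omega$ is known, ridge regression does better (Dicker 2016). A standard Bayesian calculation indicates how much can be gained. Suppose that $C$ and $\Omega=I$ are known, and that $B$ has independent $\mathcal N(0,\rho C/n_2)$ rows, so the mean loss is $\rho C$. With $Z_s$ denoting the simulated rows of $Z$, the exact posterior covariance of $\theta$ is

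$$
\left[1+z_0^T\left(Z_s^TZ_s+n_2I/\rho\right)^{-1}z_0\right]C .
$$

By Jensen's inequality, the bracket has mean at least $1+n_2/(n-1+n_2/\rho)$. This is Eq. 3 with $n_2-1$ more simulations. In the example with $\rho=0.1$, it equals $1.087$.

## 6 Summary

For a linear model with Gaussian data, and with $N>2n_\theta$, the method is as follows.

1. Before looking at the data or simulations, choose a compression $A$ with $AE=I$, for instance from an analytic covariance.
2. For each $\theta$, compute the $n_\theta\times n_\theta$ matrices $V_1$ and $V_2$ of Eq. 5.
3. Use the posterior

$$
f(\theta|x_0,S)\propto|V_1|^{-\frac{n_s-n_d-1}{2}}\;|V_2|^{-\frac{n_d-2n_\theta-1}{2}}\;\varphi(V_1,V_2).
$$

The first factor has the multivariate t form used by P22, and the other two carry the information from the compression. For one parameter, $\varphi$ is the regularised incomplete beta function $I_x(k_2/2,k_1/2)$ at $x=V_2/(V_1+V_2)$.

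For several parameters, $\varphi$ need not be evaluated, since one can sample $(\theta,P_1,P_2)$ from the integrand of Eq. 7. Given the two matrices, $\theta$ is Gaussian. Given $\theta$, the matrices are Wishart, conditioned on $P_1\succ P_2$. There is no shrinkage strength to tune.

## 7 Conclusions

Frequentist matching does not require accepting the full Dodelson–Schneider scatter. For Gaussian linear models, with $n_\theta$ fixed and $N$ large, a compression with fractional loss $\rho$ is worth $(n_d-n_\theta)/\rho$ simulations. The prior of Eq. 6 obtains this gain without knowing $\rho$, and its coverage error vanishes uniformly over all true covariances. In the worst case over covariances with a bounded loss, no method gains more.

There are several limitations. The prior is improper and depends on the model through $E$, and we have proved nothing for non-linear models or non-Gaussian data. Results 2 and 3 do not give numerical values of $N_0$, so coverage at a particular survey size should still be checked. As in P22, coverage is averaged over data and simulations. It is not conditional on the residual data $z_0$, a distinction examined by Brown (1990). Finally, reliable knowledge of $\Omega$ allows a further gain. Finding the sharp bound when $\Omega$ is known only approximately is a natural next step.

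## Appendix A: Standard results

**Wishart moments** (Muirhead 1982). For $k>p-1$, the distribution $W_p(k,\Psi)$ has density proportional to $|\Psi|^{-k/2}|P|^{(k-p-1)/2}e^{-{\rm Tr}(\Psi^{-1}P)/2}$. Its moments include

$$
\mathbb E[P]=k\Psi,\qquad \mathbb E[P\Psi^{-1}P]=k(k+p+1)\Psi,\qquad \mathbb E[P^{-1}]=\frac{\Psi^{-1}}{k-p-1}, \tag{A1}
$$

where the last requires $k>p+1$. Matrix inversion has Jacobian $|P|^{-(p+1)}$, so for $\nu>2p$,

$$
\int_{D\succ0}|D|^{-\frac\nu2}e^{-\frac12{\rm Tr}(D^{-1}V)}\,dD\propto|V|^{-\frac{\nu-p-1}{2}}. \tag{A2}
$$

**Bartlett decomposition** (Muirhead 1982). An $n\times q$ standard Gaussian matrix with $q\le n$ can be written as $OT$. Here $O$ is a uniformly distributed orthonormal frame, and $T$ is an independent upper triangular matrix with positive diagonal. The entries of $T$ are independent, with $T_{jj}^2\sim\chi^2_{n-j+1}$ and $T_{ji}\sim\mathcal N(0,1)$ for $i>j$.

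**Reiter's property** (Greenleaf 1969). A solvable Lie group is amenable. It therefore has a sequence of probability distributions $\lambda_j$ such that, for every group element $T$, the total variation distance between $\lambda_j$ and its left translate by $T$ tends to zero.

**Moments of sums** (Burkholder 1973, combined with Minkowski's inequality). For real martingale differences $d_j$ and $r\ge2$,

$$
\mathbb E\Big|\sum_jd_j\Big|^r\le K_r\Big[\sum_j\left(\mathbb E|d_j|^r\right)^{2/r}\Big]^{r/2}. \tag{A3}
$$

We apply this to $p\times p$ matrices entry by entry.

## Appendix B: Proof of the uniform coverage result

Throughout, $\|\cdot\|$ is the operator norm and $K$ denotes constants that depend only on $p$. We call a random quantity *tame* if, for each $r$, its $r$th absolute moment is bounded for large $N$, with the bound and the threshold on $N$ depending only on $p$ and $r$. Sums and products of tame quantities are tame. For any fixed $\varepsilon>0$, a tame quantity exceeds $N^\varepsilon$ with probability $O(1/N)$.

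Put $C_1=C$ and $C_2=C+\Delta/c_2$, so that $F_*=\sum_ic_iC_i^{-1}$ and $C_1\preceq C_2$. The posterior is equivariant under affine changes of parameters, so we may take $\theta_0=0$ and $F_*=I$.

### B1 Sampling distributions

Write $Y=ZB+\mathcal E$ for the matrix $Y$ at $\theta=0$. The rows of $\mathcal E$ are independent $\mathcal N(0,C)$, and are independent of $Z$. With $e$ the first coordinate vector, define

$$
w_i=|\Pi_ie|^2,\qquad e_i=\frac{\Pi_ie}{\sqrt{w_i}},\qquad \xi_i=Y^Te_i,\qquad W_i=Y^T\Pi_iY-\xi_i\xi_i^T .
$$

Moving to a general $\theta$ replaces $Y$ by $Y-e\theta^T$, so

$$
V_i(\theta)=W_i+(\xi_i-\sqrt{w_i}\,\theta)(\xi_i-\sqrt{w_i}\,\theta)^T. \tag{B1}
$$

We control $w_i$, $\xi_i$ and $W_i$ in turn.

First, the range of $\Pi_i$ is a uniformly random subspace. So $w_i$ is distributed as $\chi^2_{n_i}/(\chi^2_{n_1}+\chi^2_{n_2})$, with independent $\chi^2$ variables. Their moments show that $\sqrt N(w_i/c_i-1)$ and $c_i/w_i$ are tame.

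Second, we have $\xi_1=\mathcal E^Te_1$ and $\xi_2=\mathcal E^Te_2+B^Tz_0/\sqrt{w_2}$. Define

$$
\xi_1^*=\xi_1,\qquad \xi_2^*=\mathcal E^Te_2+\frac{B^Tz_0}{\sqrt{c_2}},\qquad \theta_*=\sum_i\sqrt{c_i}\,C_i^{-1}\xi_i^* .
$$

Given $Z$, the vectors $\mathcal E^Te_1$ and $\mathcal E^Te_2$ are independent $\mathcal N(0,C)$. They are therefore independent of $B^Tz_0\sim\mathcal N(0,\Delta)$. It follows that the $\xi_i^*$ are independent $\mathcal N(0,C_i)$, and that $\theta_*\sim\mathcal N(0,I)$ exactly. Since $\Delta/c_2\preceq C_2$, the quantities $\sqrt N\,C_i^{-1/2}(\xi_i-\xi_i^*)$ are tame.

Third, put $m_i=n_i-2p-2$ and define $G_i$ by

$$
C_i^{-1/2}W_iC_i^{-1/2}=m_iI+\sqrt{m_i}\,G_i .
$$

The matrix $G_1$ is tame, because $Y^T\Pi_1Y\sim W_p(n_1,C)$. For $G_2$, expand

$$
Y^T\Pi_2Y=B^TZ^TZB+(B^TZ^T\mathcal E+\mathcal E^TZB)+\mathcal E^T\Pi_2\mathcal E .
$$

The mean is $n\Delta+n_2C=n_2C_2$. After multiplication by $C_2^{-1/2}$, the rows of $ZB$ have covariance at most $c_2I$, and those of $\mathcal E$ have covariance at most $I$. By Eq. A3, the three terms then fluctuate by tame multiples of $c_2\sqrt n$, $\sqrt{c_2n}$ and $\sqrt{n_2}$. None of these exceeds $\sqrt{n_2}$, so $G_2$ is tame.

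### B2 Posterior of the two precision matrices

Regard the integrand of Eq. 7 as a joint posterior for $(\theta,P_1,P_2)$, and now write $\langle\cdot\rangle$ for averages under it. By Eq. B1, $\theta$ given the two matrices is Gaussian, with precision and mean

$$
F_P=\sum_iw_iP_i,\qquad \mu_P=F_P^{-1}\sum_i\sqrt{w_i}\,P_i\xi_i .
$$

Define

$$
X_i=C_i^{1/2}P_iC_i^{1/2}=I+\frac{U_i}{\sqrt{m_i}},\qquad F_w=\sum_iw_iC_i^{-1},\qquad \psi(X)={\rm Tr}X-\log|X|-p .
$$

After integrating over $\theta$, the posterior density of $(U_1,U_2)$ is proportional to

$$
h=\mathbf 1_{\{P_1\succ P_2\succ0\}}\left(\frac{|F_w|}{|F_P|}\right)^{\frac12}\exp\left\{-\frac{\chi^2_P}{2}-\frac12\sum_i\left[m_i\psi(X_i)+{\rm Tr}(U_iG_i)\right]\right\}.
$$

Here $\chi_P^2$ is the minimum over $\theta$ of $\sum_i(\xi_i-\sqrt{w_i}\theta)^TP_i(\xi_i-\sqrt{w_i}\theta)$, so $0\le\chi^2_P\le\sum_i\xi_i^TP_i\xi_i$. We bound $h$ in terms of $u_i=\|U_i\|$ and the tame quantity

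$$
\beta=1+\sum_i\left(\|G_i\|^2+|C_i^{-1/2}\xi_i|^2\right).
$$

*Lower bound.* Consider the fixed set on which $0\prec U_1\prec I$ and $-I\prec U_2\prec0$. There the ordering constraint holds automatically, since

$$
P_1\succ C_1^{-1}\succeq C_2^{-1}\succ P_2 .
$$

For $m_i\ge4$ we also have $I/2\preceq X_i\preceq2I$, $m_i\psi(X_i)\le p$, $F_P\preceq2F_w$ and $\chi_P^2\le2\beta$. Hence $\int h\ge e^{-K\beta}$.

*Upper bound.* Let $\lambda$ be the smallest eigenvalue of either $X_1$ or $X_2$. Then $F_P\succeq\lambda F_w$ and $-\log\lambda\le1+\psi(X_1)+\psi(X_2)$. The determinant ratio in $h$ is thus at most

$$
\exp\left\{\frac p2\left[1+\psi(X_1)+\psi(X_2)\right]\right\}.
$$

For $x>-1$ we have $x-\log(1+x)\ge\min(x^2,|x|)/4$. This gives $m_i\psi(X_i)\ge\min(u_i^2,\sqrt{m_i}\,u_i)/4$. For $m_i\ge2p$, and with $a_i=2+p\|G_i\|/2$, it follows that

$$
e^{u_1+u_2}\,h\le K\prod_i\exp\left\{-u_i+a_iu_i-\tfrac1{16}\min(u_i^2,\sqrt{m_i}\,u_i)\right\}.
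$$

From now on we work on the event that $a_i\le\sqrt{m_i}/16$ for both $i$, which fails with probability $O(1/N)$. On this event, the last two terms of each exponent sum to at most $4a_i^2$. Hence $\int e^{u_1+u_2}h\le e^{K\beta}$.

Dividing the two bounds gives $\langle e^{u_1+u_2}\rangle\le e^{K\beta}$. Markov's inequality then gives, for every $r\ge1$,

$$
\langle(1+u_1+u_2)^r\rangle\le K_{p,r}\,\beta^r . \tag{B2}
$$

### B3 Marginal posteriors

Put $M_i=\sqrt{c_i}\,C_i^{-1/2}$. Then $\sum_iM_i^2=I$, so $\|M_i\|\le1$, and

$$
F_P=\sum_i\frac{w_i}{c_i}M_iX_iM_i,\qquad
F_P\mu_P=\sum_i\sqrt{\frac{w_i}{c_i}}\,M_iX_iC_i^{-1/2}\xi_i,\qquad
\theta_*=\sum_iM_iC_i^{-1/2}\xi_i^* .
$$

By Section B1, there is a tame $\tau$, not depending on $P_1$ or $P_2$, such that

$$
\delta\equiv\|F_P-I\|+|F_P(\mu_P-\theta_*)|\le\frac{\tau\,(1+u_1+u_2)}{\sqrt N}.
$$

HPD regions are equivariant under invertible linear maps, so we may take the rows of $L$ to be orthonormal. Let $\phi$ be the density of $\mathcal N(L\theta_*,I)$. We compare it with the conditional posterior density of $L\theta$, which is that of $\mathcal N(L\mu_P,LF_P^{-1}L^T)$.

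If $\delta\le1/2$, the two densities differ by at most $K\delta$, both uniformly and in $L^1$. For any $\delta$, the conditional density is at most $(1+\delta)^{p/2}$, because $F_P\preceq(1+\delta)I$. So both distances are always at most $K\delta(1+\delta)^{p/2}$.

Now average over $P_1$ and $P_2$, using Eq. B2. The marginal posterior density $f$ of $L\theta$ differs from $\phi$, in both norms, by at most a tame multiple of $N^{-1/2}$. This bound does not depend on $L$. Choose $\alpha<\alpha'<1/2$ and put $t=N^{-\alpha'}$. Then, except with probability $O(1/N)$,

$$
\sup|f-\phi|\le t,\qquad\int|f-\phi|\le t\qquad\text{for every }L. \tag{B3}
$$

### B4 Credible regions

Suppose that Eq. B3 holds, and let $l$ be the density threshold of the HPD region $\mathcal R$. The first inequality gives

$$
\{\phi>l+t\}\subseteq\mathcal R\subseteq\{\phi\ge l-t\}.
$$

Let $\Phi(l)=\int_{\{\phi>l\}}\phi$. The second inequality then gives

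$$
\Phi(l+t)-t\le\gamma\le\Phi(l-t)+t .
$$

The function $\Phi$ is non-increasing and depends only on $k$. It is smooth, with negative derivative, at the point $l_\gamma$ where it equals $\gamma$. Hence $l=l_\gamma+O(t)$, with a constant depending only on $p$ and $\gamma$.

The region $\mathcal R$ therefore lies between two balls centred on $L\theta_*$, with non-random squared radii $\chi^2_{k,\gamma}\pm O(t)$. For equal-tailed intervals the same conclusion follows from the $L^1$ bound, which moves each of the two quantiles by $O(t)$.

The true value of $L\theta$ is zero, and $|L\theta_*|^2$ has exactly a $\chi^2_k$ distribution. The coverage probability is thus $\gamma+O(t)+O(1/N)$. Since $t=o(N^{-\alpha})$, all of the error terms are below $N^{-\alpha}$ once $N\ge N_0(p,\gamma,\alpha)$. This proves Result 2. ∎
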